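# On Unrestricted Storage Allocations of Large Files: A Replication Threshold for Probabilistic Access and Scaled Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** An MDS coded file is stored on $N$ nodes with an integer storage budget of $m$ file sizes. Each node is accessed independently with probability $q$ and delivers its share in an exponential time whose mean is proportional to the share. Previous service rate analyses of this system compared only quasi-symmetric allocations. We compare all allocations. If $0<q\le 1/(2m)$, replication is the unique optimum for every $N\ge m$. If $m\ge2$, $q>1/(2m-1)$ and $N$ is large, replication is not optimal. Thus the constant in the condition $mq\le 1/2$ is best possible. For $m\ge14$, large $N$ and $q$ just above $1/(2m-1)$, no quasi-symmetric allocation is optimal. When a random set of $r$ nodes is accessed instead, replication is optimal for $mr/N\le 2/5$. It is asymptotically optimal as $r\to\infty$ if $mr/N$ stays below a constant less than $1/2$.

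## I. INTRODUCTION

A distributed storage system (DSS) can spend its storage budget on a few complete copies of a file, on many small coded shares, or on any mixture of share sizes. When users reach only a random set of nodes, this choice determines both whether they recover the file and how quickly.

Early work studied the probability of recovery [4], [5], for which unequal shares are known to be sometimes necessary [4]. The recovery delay was studied in [6] and the service rate in [3], in both cases with waiting times that do not depend on the share size.

Peng and Soljanin [1] considered large files, for which smaller shares arrive sooner. They restricted attention to quasi-symmetric allocations, in which all nonempty nodes store the same amount, and showed that replication is then not always optimal. The sharpest published conditions that we know of are those of Peng, Noori and Soljanin [2, Table I], under the same restriction. For scaled exponential service, their optimality condition for replication requires $q\le 1/(4m-2)$, and their non-optimality condition requires $q\ge m/(2m-1)$.

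We remove the restriction on allocations and, for large systems, narrow the undecided range to
$$\frac1{2m}<q\le\frac1{2m-1}.$$
We also show that the restriction can exclude the optimum.

The difficulty is that the rate of an accessed set depends on all its share sizes and is unbounded as the shares shrink. Bounds on the recovery probability, even sharp ones such as the recently proved inequality of Samuels [7], therefore do not bound the service rate. We instead construct a function of the accessed set that satisfies a pointwise inequality, and then average that inequality. The averaging uses the size-bias identity familiar from Stein's method [8]. We also use a symmetrization argument of Bollobás [9].

Sec. II gives the model. Sec. III proves the optimality of replication. Sec. IV treats allocations beyond the threshold.

## II. SYSTEM MODEL

### A. Storage Model

The file has size $1$, and $m\le N$ is a positive integer. An *allocation* is a vector $\mathbf x\in[0,1]^N$ with $\sum_i x_i\le m$. A set $A$ of nodes recovers the file iff
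$$S(A):=\sum_{i\in A}x_i\ge1 .$$
Otherwise we call $A$ *deficient*. The $\alpha$ quasi-symmetric allocation, for $\alpha\in\mathbb N$, stores $1/\alpha$ on each of $\alpha m$ nodes. The case $\alpha=1$ is *replication*, or minimal spreading.

### B. Data Access and Delivery Models

*Probabilistic access:* the accessed set $\mathcal A$ contains each node independently with probability $q=1-p$.

*Fixed-size access:* $\mathcal A$ is a uniformly random set of $r$ nodes. Here we write $q=r/N$.

A share counts only when it has been delivered completely.

### C. Service Model

We use the scaled exponential model of [1]. Accessed nodes work independently, and node $i$ takes an exponential time with mean $x_i/\mu$. Since $\mu$ only scales all rates, we set $\mu=1$.

Let $T_A$ be the first time at which the shares delivered by $A$ total at least $1$. Put $\rho(A)=1/\mathbb E T_A$, with $\rho(A)=0$ for deficient $A$. As in [1], the DSS service rate is
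$$\mu_s(\mathbf x)=\mathbb E\,\rho(\mathcal A).$$
Replication has service rate $mq$ under both access models.

### D. Preview of the Results and Future Work

Theorem 1, our main result, gives $\mu_s(\mathbf x)\le mq$ under probabilistic access when $mq\le1/2$. Theorem 2 treats fixed-size access. Theorem 3 shows that $1/2$ cannot be increased, and Theorem 4 shows that quasi-symmetric allocations can all be suboptimal. Two remaining questions are stated as conjectures. We do not treat shifted exponential service.

## III. SYSTEM PERFORMANCE ANALYSIS

We ignore empty nodes, identify a node set with its multiset of shares, and write $A-i$ for $A\setminus\{i\}$.

### A. Service Rate of an Accessed Set

For a deficient set $B$, define
$$d=S(B),\quad z=1-d,\quad w=\frac1d\sum_{i\in B}x_i^2,\quad V=V(B)=z^2+dw,\quad V'=V+2zw,$$
with $w=0$ if $B$ is empty. Thus $V$ is the sum of the squares of the shares and of the deficit $z$. We have $w\le\max B\le d$ and $V\le V'\le1$.

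If $S=S(A)\ge1$, sort $A$ increasingly. Let $B$ be its longest deficient initial segment, let $U=A\setminus B$, and let $u=\min U$. The symbols $d,z,w,V,V'$ then refer to $B$, and we set $V(A)=V(B)$. We also put
$$e=u-z\ge0,\qquad V^*=V+2ze,\qquad v=\min(w,e),\qquad \lambda=\frac{2zv}{V+2zv}.$$

**Claim 1.** If $A$ is deficient, then $V(A-i)=V+2zx_i$. If $S(A)\ge1$, the following hold.

1) $V(A-i)=V$ for $i\in U$, and $V\le V(A-i)\le V+2z\min(x_i,e)$ for $i\in B$.

2) Every $C\subseteq A$ with $S(C)\ge1$ satisfies $\sum_{i\in C}x_i^2\ge V^*$.

3) For every initial segment $F$ of $B$,
$$\sum_{i\in F}\frac{x_i}{V(A-i)}\ge S(F)\frac{1-\lambda}{V},\qquad \frac{1-\lambda}V\ge\frac1{V^*},\qquad \lambda\le\Lambda(u):=\frac{2u}{(1+\sqrt u)^2}.$$

*Proof.* The deficient case follows from the definition.

1) Removing a share of $U$ leaves $B$ unchanged. Let $i\in B$. If $x_i\le e$, the new segment is $B-i$, and $V$ increases by $2zx_i$. If $x_i>e$, the new segment is $B$ with $x_i$ replaced by $u$. Then $V$ increases by $2e(u-x_i)\in[0,2ze]$.

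2) Suppose $C$ contains $l\ge1$ shares of $U$, with total $lu+h$. Their squares sum to at least $lu^2+2uh$. The shares of $B\setminus C$ are each at most $u$ and total at most $(l-1)u+e+h$. Their squares sum to at most $(l-1)u^2+e^2+2uh$: this is convexity when $h=0$, and additional mass $h$ adds at most $2uh$. Hence
$$\sum_Cx_i^2\ge dw+u^2-e^2=V^*.$$

3) The mean of $\min(x_i,e)$ over $F$, with weights $x_i$, is at most $v$. Jensen's inequality gives the first bound, and $v\le e$ gives the second.

For the third, assume $v>0$ and put $y=z+v\le u$. Then $V+2zv\ge zy+v$. By Cauchy–Schwarz, $(z+v)(1/z+y/v)\ge(1+\sqrt y)^2$. Therefore $\lambda\le\Lambda(y)\le\Lambda(u)$, since $\Lambda$ is increasing. ∎

**Claim 2.** If $S(A)\ge1$, then
$$\rho(A)\le\frac12+\frac{S-1/2}{V^*}.$$

*Proof.* Let $y_1,\dots,y_K$ be the shares delivered up to time $T_A$, in order. Put $s_k=y_1+\dots+y_k$ and $n_k=|A|-k+1$.

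Condition on the first $k-1$ deliveries, and let $R$ be the sum of $1/x_j$ over the unfinished nodes. The next wait has mean $1/R$, and node $j$ is next with probability $1/(x_jR)$. Thus $y_k$ has conditional mean $n_k/R$, and $y_k^2$ has conditional mean $(S-s_{k-1})/R$.

Define $\tau=\sum_{k\le K}y_k/n_k$ and $W=\sum_{k\le K}y_k^2$. The event $k\le K$ is determined by the first $k-1$ deliveries, so
$$\mathbb ET_A=\mathbb E\tau,\qquad \mathbb EW=\mathbb E\sum_{k\le K}\frac{y_k}{n_k}(S-s_{k-1}).$$
Both $1/n_k$ and $s_{k-1}$ increase with $k$. Chebyshev's sum inequality with weights $y_k$, together with $s_K\ge1$, gives
$$\sum_{k\le K}\frac{y_k}{n_k}s_{k-1}\ge\tau\,\frac{s_K^2-W}{2s_K}\ge\tau\,\frac{1-W}2 .$$
Hence $\mathbb E[W(1-\tau/2)]\le(S-1/2)\mathbb E\tau$. We have $\tau\le s_K<2$, and $W\ge V^*$ by Claim 1. Thus $V^*(1-\mathbb ET_A/2)\le(S-1/2)\mathbb ET_A$, which is the claim. ∎

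### B. Sets That Cannot Recover the File

Let $\sigma_l$ be the elementary symmetric polynomials. For deficient $B$, define
$$G(B)=\sum_{l\ge0}2^l\,l!\,\sigma_l(B),\qquad\text{so that}\qquad G(B)=1+2\sum_{i\in B}x_iG(B-i).\tag{1}$$
The main proof uses $G$ on deficient sets and a multiple of $1/V$ on the others. To join the two, we need lower bounds on $\gamma=\gamma(B):=G(B)V(B)$.

**Claim 3** (symmetrization, as in [9]). Consider a linear combination of the $\sigma_l(y)$ minus a continuous convex function of $\sum y_i^2$. On a simplex $\{y\ge0:\sum y_i=s\}$, it has a minimizer whose nonzero coordinates are equal.

*Proof.* Take a minimizer with fewest nonzero coordinates. With $y_i+y_j$ and the other coordinates fixed, the function is concave in $y_iy_j$. If $y_i,y_j$ are positive and unequal, this product is interior to its range, so the function is constant in it. We could then merge the two coordinates, a contradiction. ∎

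**Claim 4.** Let $B$ be deficient and put $t=z+w$.

1) $\gamma\ge11/12$.

2) $\gamma\ge1$ if $z\le1/3$, or if $B$ has a share of size at least $z$.

3) If $t\le1/2$, then $\gamma\ge1+\frac56(\frac12-t)$.

4) If $t\ge1/2$ or $z+\max B\le1/3$, then $\gamma\ge1+\left(\frac1{2t}-1\right)\frac{2zw}{V'}$.

*Proof.* 1) We use induction on $|B|$. By Claim 3 applied to $G-\frac{11}{12V}$, we may assume that $B$ has $j$ equal shares $w=d/j$. For $j=0$ we have $\gamma=1$. For $j=1$ and $j=2$, respectively,
$$\gamma=1-2d^2+4d^3\ge\tfrac{25}{27},\qquad \gamma=1-\tfrac12d^2-d^3+3d^4\ge1-\tfrac34d^2+2d^4\ge\tfrac{119}{128}.$$
For $j\ge3$, induction gives $G\ge1+\frac{11}6d/V'$. It suffices to bound the following quantity by $1/11$:
$$\frac1V-1-\frac{2d}{V'}=-\frac{dwK}{VV'},\qquad K=jz^2+\frac{1-z^2}j+1-4z.$$
If $z\le1/3$, then $K\ge2z\sqrt{1-z^2}+1-4z\ge0$. If $z\ge1/3$, then $K$ increases with $j\ge3$, so $K\ge\frac43d(1-2z)$. Only $z>1/2$ remains. There the quantity is at most $\frac49(d/z)^3(1-d/z)\le\frac3{64}<\frac1{11}$.

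Part 1, the recursion (1) and Jensen's inequality now give $G\ge1+\frac{11}6d/V'$ for every deficient $B$. Equivalently,
$$\gamma\ge\frac V{V'}(1+a+bw),\qquad a=d\left(d-\tfrac16\right),\quad b=1+z.\tag2$$

2) If $z\le1/3$, then $abd=(1-z^2)(1-z)(\frac56-z)\ge\frac8{27}>\frac14$. Hence
$$(a+bw)(z^2+dw)\ge4zw\sqrt{abd}\ge2zw,$$
and (2) gives $\gamma\ge1$.

Now suppose $B$ has a share $y\ge z>1/3$. The other shares total $h<1/3$. Let $\xi\in[0,h^2]$ be twice their $\sigma_2$. Replacing $y$ by $(y+z)/2=(1-h)/2$ increases neither $G$ nor $V$. Keeping the terms of $G$ of degree at most two, and the cubic terms containing this share, we get
$$\gamma\ge\big(2+5h-4h^2+(16-12h)\xi\big)\Big(\frac{1-2h+3h^2}2-\xi\Big).$$
The right side is concave in $\xi$. Its values at $\xi=0$ and $\xi=h^2$ are
$$1+\tfrac h2\big[(1-4h)^2+h^2(7-12h)\big],\qquad 1+\tfrac h2\big[(1-3h)(1+7h-10h^2)+6h^3(1-2h)\big].$$
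Both are at least $1$.

3) Put $h=\frac56(\frac12-z-w)$. By (2), we need $(a+bw-h)V-2zw(1+h)\ge0$. This expression equals
$$\left(z^2-z+\tfrac5{12}\right)z^2+\left(\tfrac{11}2z^2-\tfrac{17}4z+\tfrac5{12}\right)w+\left(\tfrac{11}6+\tfrac56z-z^2\right)w^2 .$$
The coefficient of $w^2$ is at least $11/6$. Also $\frac{11}6(z^2-z+\frac5{12})\ge(\frac45-\frac58z)^2$, since the difference is a quadratic with negative discriminant. So the first and last terms total at least $2zw(\frac45-\frac58z)$. The whole expression is therefore at least
$$w\left(\tfrac{17}4z^2-\tfrac{53}{20}z+\tfrac5{12}\right)\ge0,$$
again by a negative discriminant.

4) Since $tV=z^3+zw+dw^2$, it suffices by (2) to show
$$(a+bw)\left(z^2+w+\tfrac dz w^2\right)\ge w.\tag3$$
If $z+\max B\le1/3$, part 2 applies to every $B-i$, so (2) holds with $a=d^2$. Then (3) follows from $(d^2+w)(w+z^2)\ge w(d+z)^2$.

Now let $t\ge1/2$. For $z\le1/3$, part 2 suffices. Three ranges remain.

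*Range $1/3\le z\le1/2$.* Use $b\ge4/3$, $d\ge z$ and $w^2\ge w/3-1/36$. By Cauchy–Schwarz, the left side of (3) is at least
$$\tfrac43w\left(\sqrt a+\sqrt{z^2-1/36}\right)^2 .$$
Both square roots are concave in $z$. Their sum equals $\sqrt3/2$ at $z=1/3$ and exceeds it at $z=1/2$.

*Range $1/2\le z\le5/6$.* The left side of (3) is at least $w(\sqrt a+z\sqrt{3/2})^2$. The sum in parentheses is concave and equals $5/(2\sqrt6)>1$ at both ends.

*Range $z\ge5/6$.* We argue directly. Since $d\le1/6$,
$$G\ge1+2d+4d^2-4dw\ge z^{-2}-4dw .$$
Hence $\gamma\ge1-\frac23w$. On the other hand, $(1-\frac1{2t})\,2zw/V'\ge\frac25\cdot\frac53w=\frac23w$. ∎

### C. Probabilistic Access and Scaled Exponential Service

If $S(A)\ge1$, let $\delta(A)$ be the positive part of $1/2$ minus the sum of the two largest shares. For a single complete copy, put $\delta=0$. Define
$$g(A)=\begin{cases}G(A),&S(A)<1,\\[2pt] \kappa(A)/V(A),&S(A)\ge1,\end{cases}\qquad \kappa=1+\tfrac25\delta .$$
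Note that $g\ge1$, and that removing a share cannot decrease $\delta$.

**Claim 5.** Every finite multiset $A$ of shares in $(0,1]$ satisfies
$$\rho(A)\le\tfrac12+\sum_{i\in A}x_i\,g(A-i)-\tfrac12g(A),\tag4$$
$$\rho(A)\le\tfrac12+\sum_{i\in A}x_i\,g(A)-\tfrac12g(A).\tag5$$

*Proof.* For deficient $A$, (4) is the identity (1), and (5) follows from $G(A-i)\le G(A)$.

Let $S\ge1$. Claim 2 gives (5) and reduces (4) to
$$\sum_{i\in A}x_i\,g(A-i)\ge\frac{\kappa}{2V}+\frac{S-1/2}{V^*}.\tag6$$
We distinguish three cases.

**1) $|U|\ge2$.** Every $A-i$ recovers the file. By Claim 1, the left side of (6) is at least $\kappa(S-d\lambda)/V$. Put $J=S-\frac12-d\lambda$ and $\eta=\frac12-S(U)$. It suffices to prove
$$\kappa J\ge(S-\tfrac12)(1-\lambda)=J+\eta\lambda .$$
If $\eta\le0$, this holds because $J\ge J+\eta\lambda\ge0$.

If $\eta>0$, then $\delta\ge\eta$ and $u<1/4$, and it suffices to show $J\ge\frac52\lambda$. From $S\ge d+2u$ and $d\ge1-u$ we get $J\ge\frac12+u-(1-u)\lambda$. Also $\lambda\le\Lambda(u)\le2u/(1+5u)$. Therefore
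$$J-\tfrac52\lambda\ge\frac{7u^2-\frac72u+\frac12}{1+5u}>0 .$$

In the other two cases $|U|=1$, so $S=1+e$. Define
$$F=\{i\in B:x_i\le e\},\quad f=S(F),\quad X=1+e-f,\quad Y=\sum_{i\in A\setminus F}x_iG(A-i).$$
The set $A-i$ is deficient exactly when $i\notin F$. In that case $G(A-i)\ge G(B)$, because $u$ is the largest share. Thus, with $\gamma=\gamma(B)$,
$$Y\ge\frac{X\gamma}V,\qquad \sum_{i\in A}x_ig(A-i)\ge Y+\frac{\kappa f(1-\lambda)}V .\tag7$$
Since $t=z+w\le u+\max B$, we also have $\delta\le(\frac12-t)^+$.

**2) $|U|=1$ and $X<1/2$.** If $F=B$, then $z+\max B\le z+e=X$. Otherwise $X\ge u+\max B$. In both cases $t\le z+\max B\le X$. Also $\lambda\le\Lambda(u)\le\Lambda(X)$.

Put $\eta=\frac12-X$ and $H=\frac12-f(1-\lambda)$. Since $S-\frac12=f-\eta$, (7) reduces (6) to
$$X(\gamma-1)\ge\eta\lambda+\tfrac25\delta H.\tag8$$

Suppose $H\le0$. If $X\ge1/3$, then $\Lambda(X)\le\frac56X$, and Claim 4(3) gives (8). If $X\le1/3$, then Claim 4(4) and $\lambda\le2zw/V'$ give $\gamma-1\ge\eta\lambda/X$, which again gives (8).

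Suppose $H>0$. Both $\eta$ and $\delta$ are at most $\frac12-t$. By Claim 4(3), it suffices to prove $\frac56X\ge\lambda+\frac25H$. Use $f\ge1-X$ and $\lambda\le\Lambda(X)$, and put $y=\sqrt X$. The inequality then follows from
$$(37y^4+6)+(26y^3+12y)\ge65y^2 .$$
This holds by the AM–GM inequality, since $2\sqrt{222}+2\sqrt{312}>65$.

**3) $|U|=1$ and $X\ge1/2$.** By (7) and $(1-\lambda)/V\ge1/V^*$, it suffices to prove
$$\frac YX\ge\frac\theta{V}\,\kappa+\frac{1-\theta}{V^*},\qquad\theta=\frac1{2X}\in(0,1].\tag9$$
This holds whenever $\gamma\ge\kappa$. By Claim 4(3) we may therefore assume $\delta=0$, so $\kappa=1$. By Claim 4(2) we may then assume that all shares of $B$ are smaller than $z$.

Let $D$ consist of the shares of $B\setminus F$ and one share of size $z$. Its total is $s=1-f=X-e$. Put
$$Y_0=\sum_{c\in D}c\,G\big(F\cup(D-c)\big),\qquad P=\sum_{c\in D}c^2,\qquad Q=\sum_{i\in F}x_i^2 .$$
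The polynomial $G(B)$ is affine in each $x_i$, with some slope $\beta_i\ge0$. Since $z-x_i\le s$,
$$\frac YX=G(B)+\sum_{i\in B\setminus F}x_i\beta_i\frac{z-x_i+e}{s+e}\ \ge\ G(B)+\sum_{i\in B\setminus F}x_i\beta_i\frac{z-x_i}{s}=\frac{Y_0}s .$$
We have $V=P+Q$. We also have $z\ge P/s$, because $z=\max D$. So (9) follows from
$$\frac{Y_0}s\ge\frac\theta{P+Q}+\frac{1-\theta}{P+Q+2eP/s}.\tag{10}$$

We prove (10) for every multiset $D$ of total $s$, with $F$ and $e$ fixed. The left side is a linear combination of the $\sigma_l(D)$, and the right side is convex in $P$. By Claim 3, we may assume that $D$ has $j$ equal shares.

If $j\ge2$, the left side is $G(B')$, where $B'$ consists of $F$ and $j-1$ shares of size $s/j$. This set contains a share equal to its deficit. Claim 4(2) gives $G(B')\ge1/V(B')=1/(P+Q)$, which proves (10).

If $j=1$, then (10) reads
$$\gamma(F)\ge1-\Big(1-\frac1{2(s+e)}\Big)\frac{2se}{V(F)+2se}.$$
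Here $s$ is the deficit of $F$, and $w(F)\le e$. If $s+w(F)\le1/2$, Claim 4(3) gives $\gamma(F)\ge1$, which suffices. Otherwise, lowering $e$ to $w(F)$ can only increase the right side, and the resulting inequality is Claim 4(4). ∎

**Theorem 1.** Under probabilistic access and scaled exponential service, let $0<q\le1/(2m)$. For every $N\ge m$, every allocation satisfies $\mu_s(\mathbf x)\le mq$. Equality holds only for replication on $m$ nodes.

*Proof.* Add $p$ times (4) to $q$ times (5):
$$\rho(A)\le\tfrac12+\sum_{i\in A}x_i\big[p\,g(A-i)+q\,g(A)\big]-\tfrac12g(A).$$
By independence,
$$\mathbb E\Big[\mathbf 1_{i\in\mathcal A}\big(p\,g(\mathcal A-i)+q\,g(\mathcal A)\big)\Big]=q\,\mathbb Eg(\mathcal A).$$
Since $\sum x_i\le m$ and $g\ge1$, we obtain
$$\mu_s(\mathbf x)\le\tfrac12-\left(\tfrac12-mq\right)\mathbb Eg(\mathcal A)\le mq .$$
If $0<x_i<1$ for some $i$, then (5) has slack $2x_i^2$ at $A=\{i\}$. This set has positive probability, so the bound is strict. Otherwise the rate is $q$ times the number of complete copies. ∎

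For example, when $m=3$, the condition in [2] requires $q\le1/10$ and compares replication with quasi-symmetric allocations only. Theorem 1 covers $q\le1/6$ and all allocations.

### D. Fixed-size Access and Scaled Exponential Service

The function $g$ is not monotone, and the last proof needs independence. For fixed-size access we use a monotone function.

**Claim 6.** Let $\phi\ge1$ be nondecreasing under inclusion. Suppose that, for all node sets $A$,
$$\rho(A)\le\beta+\sum_{i\in A}x_i\phi(A-i)-\beta\phi(A).\tag{11}$$
Then under either access model, $mq\le\beta$ implies $\mu_s(\mathbf x)\le mq$.

*Proof.* In both models, $\mathcal A-i$ conditioned on $i\in\mathcal A$ can be coupled to be a subset of an unconditioned copy of $\mathcal A$. Taking expectations gives $\mu_s(\mathbf x)\le\beta-(\beta-mq)\mathbb E\phi(\mathcal A)\le mq$. ∎

**Theorem 2.** Under fixed-size access and scaled exponential service, the following hold.

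1) If $mr/N\le2/5$, replication is optimal among all allocations.

2) If $mr/N\le c$ for a constant $c<1/2$ and $r\to\infty$, the optimal rate is $(1+o(1))\,mr/N$.

*Proof.* 1) We verify (11) with $\beta=2/5$ and $\phi=1/V$, which is monotone by Claim 1.

Let $S\ge1$ and put $\eta=\frac12-S(U)\le\frac12-u$. By Claims 1 and 2, it suffices to show $10\eta\lambda\le1-V$. This is clear if $\eta\le0$. Otherwise use $V\le u$ and $\lambda\le\sqrt u/2\le(u+\frac14)/2$:
$$10\eta\lambda\le5\left(\tfrac12-u\right)\left(u+\tfrac14\right)\le1-u\le1-V .$$

For deficient $A$, Jensen's inequality gives $\sum x_i\phi(A-i)\ge d/V'$. Put $h=z-w$. Since $1-V=d(1+h)$, it suffices to show $V'(1+h)\le\frac52V$.

From $w\le d$ we get $V'\le2V-h^2$ and $V\le(1+h^2)/2$. The first bound settles $h\le1/4$. For $h>1/4$, the two bounds give
$$V'(1+h)-\tfrac52V\le(1+h^2)\left(h-\tfrac14\right)-h^2(1+h)=-\tfrac14(5h^2-4h+1)<0 .$$

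2) Compare with probabilistic access at $q'=(1+r^{-1/3})r/N$. For large $r$ we have $mq'\le1/2$. Since $\rho$ is monotone under inclusion, Theorem 1 shows that the fixed-size rate satisfies
$$\mathbb P\big(\mathrm{Bin}(N,q')\ge r\big)\,\mu_s(\mathbf x)\le mq'.$$
The probability tends to $1$ by Chebyshev's inequality. Replication gives the matching lower bound. ∎

## IV. OPTIMAL STORAGE ALLOCATION ANALYSIS

### A. An Allocation That Beats Replication

Many tiny shares supply an almost deterministic amount of data almost immediately. The large shares can then be shortened by that amount, which makes them faster.

**Theorem 3.** Fix $m\ge2$ and $q>1/(2m-1)$. Under probabilistic access and scaled exponential service, for all sufficiently large $N$, some allocation with two share sizes has rate greater than $mq$. The same holds for fixed-size access with $r/N\to q$.

*Proof.* Store $y$ on each of $m-1$ nodes, and divide the remaining budget equally among the other nodes. Choose $0<y<(m-1)/m$ such that
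$$q\big(m-(m-1)y\big)>1-y.\tag{12}$$
This is possible because, at $y=(m-1)/m$, (12) is exactly $(2m-1)q>1$.

By the law of large numbers, the accessed small shares total at least $1-y$ with probability tending to $1$. The mean time to deliver all of them is $O(\log N/N)$. On this event, if $j\ge1$ large shares are accessed, then $\mathbb ET_A\le y/j+o(1)$. Hence
$$\liminf_{N\to\infty}\mu_s(\mathbf x)\ge\frac{(m-1)q}y>mq .\qquad∎$$

Since $m/(2m-1)\to1/2$, no larger constant can replace $1/2$ in the condition $mq\le1/2$ of Theorem 1. The gain can be substantial. For $m=3$ and $q=1/4$, (12) allows every $y>1/2$. Large systems therefore achieve rates arbitrarily close to $1$, whereas replication achieves $3/4$.

### B. Quasi-symmetric Allocations Can All Be Suboptimal

**Theorem 4.** Let $m\ge14$ and $1/(2m-1)<q\le13/(25m)$. Under probabilistic access and scaled exponential service, no quasi-symmetric allocation is optimal when $N$ is sufficiently large.

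*Proof.* By Theorem 3 and Claim 6, it suffices to verify (11) with $\beta=13/25$ for each $\alpha\ge2$. Write $\varphi=|A|$, so that $S=\varphi/\alpha$. Define
$$c=1+\tfrac{25}{24}(\alpha-1),\qquad \Gamma(\varphi)=\sum_{l\ge0}\frac{(\varphi)_l}{(\alpha\beta)^l},$$
where $(\varphi)_l$ is the falling factorial. Then $\Gamma$ is increasing, and $\beta\Gamma(\varphi)=\beta+S\,\Gamma(\varphi-1)$ for $\varphi\ge1$. Take $\phi=\min(\Gamma,c)$ for $\varphi<\alpha$, and $\phi=c$ otherwise. At $\varphi=0$, (11) is an equality.

Let $1\le\varphi<\alpha$. If $\Gamma(\varphi-1)\le c$, the recursion gives (11). Otherwise (11) reads $(\beta-S)c\le\beta$. This is trivial for $S\ge\beta$, and for $S<\beta$ it follows from $(\beta-S)\Gamma(\varphi-1)\le\beta$.

Let $\varphi\ge\alpha$. Claim 2 gives
$$\rho\le\tfrac12+\alpha\left(S-\tfrac12\right)\le\beta+(S-\beta)c,$$
because the last two expressions agree at $S=1$ and $c\ge\alpha$. This proves (11) whenever $\phi(\varphi-1)=c$. Only $\varphi=\alpha$ remains.

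For $\alpha=2$, we have $\rho=4/3$, and the right side of (11) is $\frac{13}{25}+\frac{51}{26}-\frac{13}{25}\cdot\frac{49}{24}>1.41$.

For $\alpha\ge3$, put $t_l=(\alpha-1)_l/\alpha^l$. The identity $(l+1)t_l=\alpha(t_l-t_{l+1})$ gives $\sum_{l\ge1}(l+1)t_l=\alpha-1$. Hence
$$\Gamma(\alpha-1)-c=\sum_{l\ge1}\left(\beta^{-l}-\tfrac{25}{24}(l+1)\right)t_l .$$
The first coefficient exceeds $-0.17$, the second exceeds $0.57$, and all later ones are positive. Since $t_2\ge t_1/3$, the sum is positive. Thus $\phi(\alpha-1)=c$, as required. ∎

We have not proved the following two statements, which would close the gaps left by Theorems 1 and 2.

**Conjecture 1.** Under probabilistic access with $m\ge3$, replication is optimal for all $q\le1/(2m-1)$.

The value $m=2$ must be excluded. At $q=1/3$, the allocation with $\alpha=2$ has rate $(32+\frac{96}5+\frac{24}7)/81>2/3$.

**Conjecture 2.** Under fixed-size access, replication is optimal whenever $mr/N\le1/2$.
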